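\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{Optimal Inbound Replenishment and Outbound Dispatch Policies under Renewal Demand and Linear Waiting Costs: An Exact Characterization and Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A warehouse with instantaneous resupply pays a fixed charge for each inbound replenishment and each outbound dispatch, along with linear holding and waiting costs. Earlier work optimizes and compares quantity-based, time-based, and hybrid consolidation rules for this system. We allow all policies. For compound renewal demand, with integer order sizes independent of the arrival times, we prove that a timer policy is optimal: every order restarts a timer, which for a given net inventory is nonincreasing in the waiting load. The timer can be dropped for all cost parameters if and only if the time between orders is new better than used in expectation (NBUE). In that case an $(s,S)$ rule combined with an inventory-dependent load threshold is optimal, and for unit orders so is an explicit cyclic schedule of loads. Without NBUE these rules cost at most $1+v^2$ times the optimum, where $v$ is the coefficient of variation of the time between orders, and this factor is best possible. For unit orders we also bound the loss of the schedule when the times between orders share only a common mean and any advance information is available. For unit orders under NBUE we obtain a sharp inequality between average order delay and average inventory at fixed replenishment and dispatch frequencies.
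\end{abstract}

\section{Introduction and Motivations}

Vendor-managed inventory and third-party logistics put two decisions in the hands of one firm: when to restock a warehouse and when to send goods out of it. Each decision calls for a truck whose cost depends little on its load, so each rewards batching. Batching on the inbound side creates inventory, and batching on the outbound side makes customers wait. Since the work of \c{C}etinkaya and Lee \cite{CL00}, the standard model of this trade-off has been a single warehouse with instantaneous resupply, fixed charges on both sides, and linear holding and waiting costs.

The model has mostly been studied by choosing a consolidation rule first and optimizing its parameters afterwards. A quantity-based policy (QP) ships whenever the waiting load reaches $q$. A time-based policy (TP) ships every $T$ time units. A hybrid policy (HP) ships as soon as either a load limit or a time limit is reached. Wei, \c{C}etinkaya and Cline \cite{WCC} formulated the integrated model under HP exactly for Poisson demand and compared the three rules at equal replenishment and dispatch frequencies. Their cost comparison, which is approximate, ranks QP first. They left two directions open: the structure of exactly optimal policies relative to the three rules, and more general demand, such as renewal processes.

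This paper addresses both for the linear-cost model. The central issue is whether the warehouse needs a clock at all. A long silence after an order may suggest that the next order is close, as with regular demand, or that it is far away, as with bursty demand. Only the second kind of evidence is a reason to ship between two orders. We summarize the strength of this evidence by one number $\kappa\in[0,1]$, which depends on the timing of demand and on no cost parameter. In the two demand settings that we study, no policy can cost less than $\kappa$ times the cost of a rule that merely counts units. For renewal arrivals, $\kappa=1$ exactly when the time between orders is NBUE, that is, when the expected remaining wait for an order never exceeds the mean time between orders. This class contains the exponential, Erlang, uniform and deterministic laws, and every law with increasing failure rate \cite{BP75}.

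Section~\ref{sec:lit} reviews related work and lists the contributions. Section~\ref{sec:model} sets up the model with unrestricted policies. Section~\ref{sec:results} contains the optimality and comparison results, and Section~\ref{sec:conc} concludes. The lemmas and theorems are proved in Appendix~\ref{sec:proofs}.

\section{Previous Literature and Contributions}\label{sec:lit}

We discuss models without inventory in Section~\ref{sec:pure}, models with inventory in Section~\ref{sec:int}, and our results in Section~\ref{sec:over}.

\subsection{Related Work on Pure Consolidation}\label{sec:pure}

Control limits for dispatching Poisson arrivals go back to Ross \cite{Ross69} and Deb and Serfozo \cite{DS73}. Stidham \cite{St77} optimizes the clearing level for general inputs. Wei, \c{C}etinkaya and Cline \cite{WCC19} show by a martingale identity that, under Poisson demand, QP has the least average delay among renewal-type policies of the same frequency. They also distinguish two hybrids: HP1, whose clock starts at the last dispatch, and HP2, whose clock starts at the first waiting order. Lu, Ren and Liu \cite{LRL26} prove that QP is optimal among all causal policies for Poisson input, and that its worst-case ratio to a clairvoyant schedule is about $1.409$.

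Time-dependent rules are known to arise for other reasons, including a bound on waiting times \cite{Ma85}, nonlinear delay penalties \cite{HBC20}, and positive service times \cite{Ch26}. In the present paper they arise only from the information carried by elapsed time.

\subsection{Related Work on Integrated Consolidation}\label{sec:int}

The integrated model under Poisson demand is analyzed for TP in \cite{Ax01,CL00}, for QP in \cite{CML06}, and for HP in \cite{WCC}. Quantity-based dispatch under compound renewal demand is treated in \cite{CTL08}, and a related production and shipment model in \cite{KKO13}. For constant deterministic demand, \c{C}etinkaya and Lee \cite{CL02} show that the dispatches within a replenishment cycle need not be equal. The schedules of Section~\ref{sec:sqp} are integer counterparts of such policies. Our contribution there is their optimality among all policies under random demand.

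The model is also a zero-lead-time relative of the two-stage serial system with setup costs at both stages. For that system, which allows downstream stock and lead times, there are approximation guarantees: Chen \cite{Ch99} obtains a $94\%$-effective policy when the upstream lead time is zero, and Hu \cite{Hu26} proves a tight factor $\sqrt2$ for echelon $(R,nQ)$ policies under Poisson demand. With a positive lead time and renewal demand, it can pay to order between demand epochs even at a single location \cite{Mo01}. We know of no earlier necessary and sufficient condition for the optimality of quantity-triggered control in the integrated model.

Our proofs borrow three ideas. The index $\kappa$ is the value of a rent-or-buy problem, whose link to batching is classical \cite{KKR03}. Splitting a problem with several cost rates into rent-or-buy problems is familiar from multislope ski rental \cite{LPR12}. Balancing a setup cost against the amounts by which cost rates fall below the average cost is the device behind the $(r,Q)$ algorithm of Federgruen and Zheng \cite{FZ92}.

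\subsection{Overview of the Results and Their Practical Meaning}\label{sec:over}

All results assume instantaneous resupply and the cost structure described above.
\begin{enumerate}
\item For compound renewal demand, an optimal policy is a hybrid whose clock restarts at every order, with a time limit that depends on the stock and the load (Theorem~\ref{thm:structure}). In HP1 and HP2, by contrast, the clock keeps running as further orders arrive.
\item For compound renewal demand, the clock is unnecessary for all cost parameters if and only if the time between orders is NBUE. For any other law, an ordinary HP2 beats every quantity-triggered rule for some costs. The worst-case factor lost by ignoring the clock is exactly $1+v^2$ (Theorem~\ref{thm:renewal}).
\item For unit orders, an explicit schedule of loads that depends on demand only through its rate is within a factor $1/\kappa$ of optimal, even with dependent arrivals and advance information (Theorem~\ref{thm:unit}). In particular it is exactly optimal in the Poisson model of \cite{CML06,CL00,WCC}, where the best QP in general is not.
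\item For unit orders and $\kappa=1$, delay and inventory at fixed frequencies obey a sharp inequality, with QP as one of the equality cases (Theorem~\ref{thm:frontier}).
\end{enumerate}
A manager facing renewal demand can therefore bound the value of any time limit from the distribution of times between orders, before estimating a single cost.

\section{Integrated Model under General Policies}\label{sec:model}

We write $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

\subsection{Problem Setting and Demand Processes}

Orders arrive at times $0=t_1<t_2<\cdots$, and order $i$ requests $\xi_i$ units. We call $[t_i,t_{i+1})$ the $i$-th \emph{gap}. Its length $X_i$ has mean $1/\lambda$ for every $i$, where $0<\lambda<\infty$. Let $I(t)$ be the stock on hand and $L(t)$ the load waiting to be shipped. Both are right-continuous and are zero before the first order. The \emph{net inventory} is $I-L$.

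Two instantaneous actions are available. A \emph{replenishment} adds any whole number of units to $I$ and costs $A_R\ge0$. A \emph{dispatch} removes $d$ units from both $I$ and $L$, where $0\le d\le I\wedge L$, and costs $A_D>0$. Between actions, cost accrues at the rate
\[
c(I,L)=hI+\omega L,\qquad h,\omega>0,
\]
and we abbreviate $c(I(t),L(t))$ to $c(t)$. We omit per-unit transportation charges, since every demanded unit bears them once.

The information available is a right-continuous filtration to which the orders are adapted. A \emph{policy} is any adapted sequence of actions with finitely many actions in each gap. Actions at time $t_i$ follow order $i$ and belong to gap $i$. A policy is \emph{event-driven} if it acts only at the times $t_i$. With $TC_n$ denoting the total cost of the first $n$ gaps, the average cost of a policy is
\[
AC=\limsup_{n\to\infty}\frac{\lambda\,\E[TC_n]}{n},
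\]
and $AC^*$ is its infimum over all policies. For the regenerative policies of \cite{WCC}, this is the usual ratio of expected cycle cost to expected cycle length.

We work in two settings.
\begin{itemize}
\item[(U)] \emph{Unit orders.} Every $\xi_i$ equals $1$. The gap lengths may be dependent, and the filtration may contain any advance information, up to the entire future.
\item[(CR)] \emph{Compound renewal demand.} The $X_i$ are independent copies of a variable $X$. The $\xi_i$ are independent copies of a positive integer variable $\xi$ with finite mean, and are independent of the gaps. The filtration is generated by past orders and independent randomization.
\end{itemize}
The Poisson demand of \cite{WCC} belongs to both settings.

\subsection{Scheduled Quantity Policies}\label{sec:sqp}

Consider setting (U). A \emph{schedule} is a list $\bq=(q_0;q_1,\dots,q_m)$ of positive integers with $m\ge0$. Put $Q=q_1+\dots+q_m$ and $R=q_0+Q$. The corresponding \emph{scheduled quantity policy} (SQP) starts with no stock and waits for $q_0$ orders. It then replenishes $R$ units and ships $q_0$ of them. Next it ships after $q_1$ further orders, then after $q_2$, and so on, until the stock is gone and the cycle repeats. Every dispatch clears the whole load. A QP is an SQP whose loads are all equal.

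Under an SQP the state in each gap is deterministic. While load $j\ge1$ is being collected, the stock is $q_j+\dots+q_m$ for $q_j$ gaps. Hence the expected cost of a cycle is
\begin{equation}\label{eq:C}
C(\bq)=A_R+(m+1)A_D+\frac{h}{2\lambda}\Big(Q^2+\sum_{j=1}^m q_j^2\Big)+\frac{\omega}{2\lambda}\sum_{j=0}^m q_j(q_j-1),
\end{equation}
whatever the joint law of the gaps. The best SQP has average cost
\begin{equation}\label{eq:SQP}
AC_{SQP}=\min_{\bq}\ \lambda C(\bq)/R .
\end{equation}

\begin{lem}\label{lem:schedule}
The minimum in Eq.~\eqref{eq:SQP} is attained. Every minimizer satisfies $\omega(q_0-1)\le AC_{SQP}\le\omega q_0$. If $m\ge1$, the smallest and largest of $q_1,\dots,q_m$ satisfy $q_{\max}-q_{\min}\le1$ and
\[
hQ+(h+\omega)(q_{\max}-1)\le AC_{SQP}\le h(Q+1)+(h+\omega)q_{\min}.
\]
\end{lem}

Thus three integers $q_0$, $Q$ and $m$ describe a best schedule. Since $AC_{SQP}\le\lambda(A_R+A_D)$, the lemma confines them to an explicit finite range.

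\begin{rem}
Lemma~\ref{lem:schedule} gives $q_0\ge q_{\max}$, which is natural because the first load is collected while no stock is held. It also shows that a QP with $n\ge2$ loads of size $q$ can be a best schedule only if $h(nq-1)\le\omega$. The loss from equal loads can be substantial. For $\lambda=h=\omega=A_D=1$ and $A_R=k^2$, every QP costs at least $k^2/R+(R-1)/2\ge\sqrt2\,k-1/2$, whereas the schedule $(k;1,\dots,1)$ with $m=k$ costs at most $k+1$. The same constant $\sqrt2$ governs stationary policies in serial systems \cite{Ch98,Hu26}.
\end{rem}

\subsection{The Timing Index}

Imagine paying rent at rate $\lambda$ during gap $i$, with the option of ending the payments at any moment for a price of $1$. The least expected cost is
\begin{equation}\label{eq:kappa}
\kappa_i=\inf_{\sigma}\ \E\big[\lambda(\sigma\wedge t_{i+1}-t_i)+1_{\{\sigma<t_{i+1}\}}\big],
\end{equation}
where $\sigma$ ranges over stopping times with values in $[t_i,\infty]$. Paying the price at once costs $1$, and so does never paying it, so $\kappa_i\le1$. The \emph{timing index} is $\kappa=\liminf_{i\to\infty}\kappa_i$. When the gap lengths have the common law of $X$, we write $v=\lambda\sqrt{\operatorname{Var}X}$.

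\begin{lem}\label{lem:kappa}
\textup{(a)} In setting \textup{(CR)}, every $\kappa_i$ equals
\begin{equation}\label{eq:kapparenewal}
\kappa=\inf_{T\in[0,\infty]}\big\{\lambda\E[X\wedge T]+\PP(X>T)\big\}.
\end{equation}
Moreover, $\kappa=1$ if and only if $X$ is NBUE, that is, $\E[X-T\mid X>T]\le\E[X]$ for all $T\ge0$ with $\PP(X>T)>0$.

\textup{(b)} In setting \textup{(CR)}, $\kappa\ge1/(1+v^2)$.

\textup{(c)} If the gap lengths have a common law, then under any dependence and any information $\kappa\ge\E[\lambda X\wedge1]\ge1-v/2$. The first inequality is an equality under full foresight.
\end{lem}

Table~\ref{tab:kappa} collects some values and bounds.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Arrivals and information & Timing index\\
\hline
Renewal with NBUE gaps & $\kappa=1$\\
Renewal with coefficient of variation $v$ & $\kappa\ge1/(1+v^2)$\\
Renewal with $\PP(X>t)=(1+\lambda t)^{-2}$ (infinite variance) & $\kappa=3/4$\\
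Poisson with full foresight & $\kappa=1-1/e$\\
Common gap law, any dependence and information & $\kappa\ge1-v/2$\\
\hline
\end{tabular}
\caption{The timing index in several demand models.}\label{tab:kappa}
\end{table}

\section{Optimal Policies and Comparative Analysis}\label{sec:results}

Section~\ref{sec:tools} states one supporting lemma for each demand setting. Section~\ref{sec:structure} describes the optimal policies, and Section~\ref{sec:compare} compares them with the simpler rules.

\subsection{A Sample-Path Inequality and an Optimality Equation}\label{sec:tools}

The first lemma says that a policy must pay in fixed charges for every gap in which its cost rate dips below $AC_{SQP}$, however briefly.

\begin{lem}\label{lem:path}
In setting \textup{(U)}, fix a policy, a sample path, and any instants $\theta_i\in[t_i,t_{i+1})$ for $i\le n$. The fixed charges paid in the first $n$ gaps total at least
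\[
\frac1\lambda\sum_{i=1}^n\big(AC_{SQP}-c(\theta_i)\big)^+-A_R-A_D .
\]
\end{lem}

In setting (CR), a policy amounts to choosing after each order a \emph{plan}, which lists the actions to be taken as long as no new order arrives. A plan $P$ at the state $x=(I,L)$ determines the state $x(t)$ and the cumulative fixed charge $K(t)$ after elapsed time $t$. An action planned for time $t$ is carried out if and only if $t<X$. For a terminal cost $U\ge0$, let
\[
J_U(x,P)=\E\Big[\int_0^X c(x(t))\,dt+K(X-)+U(x(X-))\Big].
\]
A plan is \emph{simple} if it has one of the following forms, where $0\le T\le T'\le\infty$ and the value $\infty$ means never.
\begin{itemize}
\item[(i)] At time $T$, dispatch $I\wedge L$ units.
\item[(ii)] (Only if $L>I$.) At time $T$, replenish and dispatch the whole load, leaving a stock $S\ge0$.
\item[(iii)] (Only if $L>I$.) Do (i) at time $T$ and (ii) at time $T'$.
\end{itemize}
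We call $T$ the \emph{timer} of the plan. We call $U$ \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] $U(x)\le A+U(x')$ whenever an action with charge $A$ leads from $x$ to $x'$.
\item[(R2)] $U(I-d,L-d)\le U(I,L)$ for $0\le d\le I\wedge L$.
\item[(R3)] $U(0,L)$ is nondecreasing in $L$.
\end{itemize}

\begin{lem}\label{lem:acoe}
In setting \textup{(CR)}, there are a constant $g$, an integer $\bar S$, and a function $u\ge0$ with $\sup_L u(I,L)<\infty$ for each $I$, such that $U(I,L)=\E[u(I,L+\xi)]$ is regular and
\begin{equation}\label{eq:acoe}
g+u(x)=\min_P J_U(x,P)\qquad\text{for all }x .
\end{equation}
The minimum is attained by a simple plan with $S\le\bar S$, and among such minimizers there is one with a smallest timer. A policy that always uses minimizing plans has $AC=AC^*=\lambda g$.

The same statements hold, with $g_0$, $u_0$ and $U_0$, when only event-driven policies and plans are allowed. These three objects can be chosen to depend on the law of $X$ only through $\lambda$.
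\end{lem}

\subsection{Structure of Optimal Policies}\label{sec:structure}

An \emph{$(s,S,q)$ policy} is specified by integers $s<0\le S$ and an integer-valued function $q$. Just after each order it computes the net inventory $y=I-L$ and acts if and only if $L\ge q(y)$. If it acts and $y>s$, it dispatches $I\wedge L$ units. If it acts and $y\le s$, it replenishes and dispatches the whole load, leaving a stock $S$. Unlike the rules in \cite{WCC}, such a policy may ship the available stock and let the rest of the load wait.

\begin{thm}\label{thm:structure}
Assume setting \textup{(CR)}.

\textup{(a)} There is an optimal policy that, after each order, follows a simple plan depending only on $(I,L)$. Its timers satisfy
\[
T(I+1,L+1)\le T(I,L).
\]
The stock left after a replenishment and its accompanying dispatch is bounded, and depends only on the time elapsed since the last order.

\textup{(b)} Among event-driven policies, an $(s,S,q)$ policy is optimal. This policy and its cost $AC_{ED}$ depend on the law of $X$ only through $\lambda$.
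\end{thm}

\subsection{Comparative Results}\label{sec:compare}

\subsubsection{Cost Comparison for Unit Orders}

\begin{thm}\label{thm:unit}
In setting \textup{(U)}, for all cost parameters,
\[
\kappa\,AC_{SQP}\le AC^*\le AC_{SQP}.
\]
In particular, if $\kappa=1$, the best SQP is optimal among all policies. Conversely, if $\kappa_i$ converges to a limit $\kappa<1$, then $AC^*\le\frac{1+\kappa}{2}AC_{SQP}$ when $A_R=0$ and $A_D=\omega/\lambda$.
\end{thm}

For Poisson demand, the optimal cost is therefore given exactly by Eq.~\eqref{eq:SQP}, and even full foresight saves at most a fraction $1/e$ of it. The latter bound is not tight without inventory, where the exact worst case is found in \cite{LRL26}. The theorem also shows that evenly spaced orders are as expensive as any unit-order demand of the same rate. Irregular timing can only lower the optimal cost.

\begin{rem}
The proof of the two inequalities uses only that $c(I,L)$ is nondecreasing in both arguments and vanishes at $(0,0)$, provided $AC_{SQP}$ is read as the infimum of the costs of the SQPs. In that wider class, $\kappa$ is the best constant for every demand process with $\kappa_i\to\kappa$. Take $c=hI+\omega1_{\{L>0\}}$, $A_R=0$ and $A_D=\omega/\lambda$. Then $AC_{SQP}=\omega$. Holding no stock and shipping in each gap at a nearly optimal time in Eq.~\eqref{eq:kappa} costs $\kappa\omega$.
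\end{rem}

\subsubsection{Cost Comparison for Compound Renewal Demand}

The next theorem is our main result. Here HP2 ships when the load reaches a given limit or the first waiting order reaches a given age.

\begin{thm}\label{thm:renewal}
Assume setting \textup{(CR)}.

\textup{(a)} For all cost parameters, $\kappa\,AC_{ED}\le AC^*\le AC_{ED}$.

\textup{(b)} Fix the laws of $X$ and $\xi$. If $X$ is NBUE, then for all cost parameters an $(s,S,q)$ policy is optimal among all policies. If $X$ is not NBUE, then for some cost parameters an HP2 costs strictly less than $AC_{ED}$.

\textup{(c)} For each $v\in(0,\infty)$, the supremum of $AC_{ED}/AC^*$ over all instances in which $X$ has coefficient of variation $v$ equals $1+v^2$. It is approached with unit orders.
\end{thm}

For unit orders $AC_{ED}=AC_{SQP}$, because both equal the optimal cost under Poisson arrivals of rate $\lambda$.

\begin{rem}
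Under NBUE, a dispatch at elapsed time $T$ is no better than a dispatch made immediately with probability $\PP(X>T)$. The two have the same expected charge and the same effect on the future, but the immediate dispatch saves holding and waiting cost over a period that is at least as long on average. When NBUE fails, a timer picks out gaps with a long time still to run. The advantage of counting over timing found in \cite{WCC,WCC19} for Poisson demand thus rests on the NBUE property, and for every other gap law it is reversed at some costs.
\end{rem}

\subsubsection{Order Delay and Inventory Comparison}

We now return to the comparison at fixed frequencies used in \cite{WCC}. Consider a policy in setting (U) whose expected numbers of replenishments and dispatches in the first $n$ gaps, divided by $n$, converge to $1/\bar R$ and $1/\bar q$, where $0<\bar q\le\bar R<\infty$. Thus $\bar R/\lambda$ and $\bar q/\lambda$ are the mean replenishment and consolidation cycle lengths. Suppose also that its average inventory rate and average order delay,
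\[
AIR=\lim_{n\to\infty}\frac\lambda n\,\E\int_0^{t_{n+1}}I(t)\,dt,\qquad
AOD=\lim_{n\to\infty}\frac1n\,\E\int_0^{t_{n+1}}L(t)\,dt,
\]
exist and are finite.

\begin{thm}\label{thm:frontier}
In setting \textup{(U)} with $\kappa=1$, every such policy satisfies
\begin{equation}\label{eq:frontier}
2\lambda\,AOD\ \ge\ \bar q-1+\Big[\Big(\sqrt{\bar R-\bar q}-\sqrt{2\,AIR}\Big)^+\Big]^2 .
\end{equation}
Equality holds for every SQP with $q_0\ge q_1=\dots=q_m$.
\end{thm}

\begin{rem}
A QP has $2\lambda\,AOD=\bar q-1$ and $2\,AIR=\bar R-\bar q$. By Eq.~\eqref{eq:frontier}, no policy with the same frequencies has less delay, and any such policy with less inventory has strictly more delay. The first reductions in inventory are cheap, however. Replacing $(10;10,10,10)$ by $(13;9,9,9)$ keeps both frequencies, lowers $AIR$ from $15$ to $12.15$, and raises $\lambda\,AOD$ only from $4.5$ to $4.65$.
\end{rem}

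\section{Conclusion}\label{sec:conc}

We have characterized optimal replenishment and dispatch for a warehouse with instantaneous resupply, linear holding and waiting costs, and compound renewal demand. Counting units suffices for all costs exactly when the time between orders is NBUE, and for unit orders the optimal rule is then an explicit schedule. In general an optimal rule restarts a timer at each order, and the gain from doing so is at most the sharp factor $1+v^2$.

Some limits should be noted. The timers of Theorem~\ref{thm:structure}, and the thresholds for random order sizes, are determined by an optimality equation and not by a formula. We do not rank HP against TP, and we do not treat Brownian demand or positive lead times. Penalties that are nonlinear in the delay, such as the squared delay of \cite{WCC}, give a second reason to consult the clock. Finding an analogue of the timing index for them is a natural next step.

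\appendix
\section{Proofs}\label{sec:proofs}

Throughout the appendix, $\gamma$ stands for $AC_{SQP}$.

\subsection{Proof of Lemma~\ref{lem:schedule}}
\begin{proof}
By Eq.~\eqref{eq:C}, $2\lambda C(\bq)\ge hQ^2+\omega q_0(q_0-1)$, so $C(\bq)/R\to\infty$ as $R\to\infty$. Only finitely many schedules share a value of $R$, so the minimum is attained. For fixed $q_0$, $Q$ and $m$, the cost is strictly increasing in $\sum_{j\ge1}q_j^2$, which gives $q_{\max}-q_{\min}\le1$.

A best schedule minimizes $\lambda C(\bq)-\gamma R$. Hence adding a unit raises $\lambda C$ by at least $\gamma$, and removing a unit lowers it by at most $\gamma$. Adding a unit to $q_0$ raises $\lambda C$ by $\omega q_0$, and adding one to $q_j$ with $j\ge1$ raises it by $h(Q+1)+(h+\omega)q_j$. If $q_0\ge2$, removing a unit from $q_0$ lowers it by $\omega(q_0-1)$; if $q_0=1$ the corresponding inequality is trivial. Removing a unit from $q_j$ lowers it by $hQ+(h+\omega)(q_j-1)$, plus $\lambda A_D$ if that load disappears.
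\end{proof}

\subsection{Proof of Lemma~\ref{lem:kappa}}
\begin{proof}
(a) In the filtration of a marked point process, a stopping time $\sigma\ge t_i$ satisfies $\sigma\wedge t_{i+1}=(t_i+T)\wedge t_{i+1}$ for some $T$ known at time $t_i$ \cite[Appendix A2]{Br81}. Such a $T$ is independent of $X_i$, which gives Eq.~\eqref{eq:kapparenewal}. The expression minimized there equals
\[
1+\PP(X>T)-\lambda\E[(X-T)^+].
\]
It is at least $1$ for all $T$ if and only if $X$ is NBUE.

(b) Rescale time so that $\lambda=1$, and assume $v<\infty$. Fix $T$ and let $p=\PP(X>T)$. If $p$ is $0$ or $1$, then $\E[X\wedge T]+p\ge1$. Otherwise let $\delta=1-\E[X\mid X\le T]\in(0,1)$. Since $T\ge1-\delta$, we have $\E[X\wedge T]\ge1-\delta$. The conditional mean of $X$ given $1_{\{X>T\}}$ has variance $\delta^2(1-p)/p$, which is at most $v^2$. Hence $p\ge\delta^2/(v^2+\delta^2)$, and
\begin{align*}
\E[X\wedge T]+p-\frac1{1+v^2}
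&\ge1-\delta+\frac{\delta^2}{v^2+\delta^2}-\frac1{1+v^2}\\
&=\frac{(1-\delta)(v^4-v^2\delta+\delta^2+v^2\delta^2)}{(1+v^2)(v^2+\delta^2)}\ge0,
\end{align*}
because $v^4+\delta^2\ge2v^2\delta$.

(c) The random variable in Eq.~\eqref{eq:kappa} is at least $\lambda X_i\wedge1$. Under full foresight equality is achieved by taking $\sigma=t_i$ if $\lambda X_i>1$ and $\sigma=\infty$ otherwise. Finally, $\E[\lambda X\wedge1]=1-\frac12\E|\lambda X-1|\ge1-v/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Append one replenishment and one dispatch at the end of gap $n$, later than $\theta_n$ and all other actions of that gap, so that all of the first $n$ orders are shipped. This costs $A_R+A_D$ and changes no $c(\theta_i)$. Match orders to dispatches on a first-come, first-served basis. Divide the actions into \emph{groups}, each consisting of a replenishment and the dispatches made before the next replenishment. The initial stock is zero, so every order is shipped by some group.

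Call order $i$ \emph{marked} if $c(\theta_i)<\gamma$. Consider a group that ships the marked orders $i_1<\dots<i_R$, where $R\ge1$, and write $\tau_k=\theta_{i_k}$. Order $i_k$ arrives by time $\tau_k$, and order $i_{k+1}$ arrives after it. We build a schedule for these $R$ orders alone.

Assign each dispatch of the group to the least $k<R$ such that the dispatch occurs by time $\tau_k$, and to $R$ if there is no such $k$. The dispatch that ships $i_R$ is assigned to $R$. Let $k_0<\dots<k_m=R$ be the indices that receive a dispatch, and set
\[
q_0=k_0,\qquad q_j=k_j-k_{j-1}\quad(1\le j\le m).
\]
The fixed charges $\Phi$ of the group satisfy $\Phi\ge A_R+(m+1)A_D$.

If $k<k_0$, the group has made no dispatch by time $\tau_k$. Orders $i_1,\dots,i_k$ are then waiting, so $c(\tau_k)\ge\omega k$.

Suppose next that $k_{j-1}\le k<k_j$ for some $j\ge1$. The group has made a dispatch by time $\tau_{k_{j-1}}$, and hence also its replenishment. It makes no dispatch in $(\tau_{k_{j-1}},\tau_k]$. The orders $i_\ell$ with $\ell>k_{j-1}$ arrive after $\tau_{k_{j-1}}$, so none of them has been shipped by time $\tau_k$. All $R-k_{j-1}$ of them will be shipped before the next replenishment, and $k-k_{j-1}$ of them have already arrived. Therefore
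\[
c(\tau_k)\ge h(R-k_{j-1})+\omega(k-k_{j-1}).
\]

Adding these bounds and $c(\tau_R)\ge0$ gives
\[
\sum_{k=1}^Rc(\tau_k)\ge h\sum_{j=1}^mq_j(q_j+\dots+q_m)+\frac\omega2\sum_{j=0}^mq_j(q_j-1).
\]
By Eqs.~\eqref{eq:C} and \eqref{eq:SQP}, it follows that $\lambda\Phi+\sum_kc(\tau_k)\ge\lambda C(\bq)\ge\gamma R$. That is, $\lambda\Phi\ge\sum_k(\gamma-c(\tau_k))$. Every marked order belongs to exactly one group, so summing over the groups proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:acoe}}
\begin{proof}
We reduce to simple plans and then use the vanishing-discount method, as in \cite{Se89}.

\emph{Step 1: for regular $U$, simple plans suffice.}
Take any plan at $(I,L)$. Let $T$ be the time of its first dispatch, and $T'$ the first time at which the total quantity dispatched exceeds $I$. Replace the plan by one of form (i) if $T'=\infty$, of form (ii) if $T=T'<\infty$, and of form (iii) if $T<T'<\infty$. In the last two cases $L>I$, and we take $S=(I'-L')^+$, where $(I',L')$ is the state of the old plan at $T'$. We claim that at every $t$ the replacement increases neither $c(x(t))$ nor $K(t)+U(x(t))$. Note that $K(t)+U(x(t))$ is nondecreasing along any plan, by (R1).

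For $t<T$, the old plan has only replenished and the new one has done nothing, so the claim follows from (R1). For $T\le t<T'$, the old state is $(I-d+e,L-d)$ with $0\le d\le I\wedge L$ and $e\ge0$, and the old charge is at least $A_D+A_R1_{\{e>0\}}$. The claim follows from (R1) and (R2). For $t\ge T'$, the old stock is at least $S$, because net inventory cannot fall within a gap. By time $T'$ the old plan has paid at least the whole charge of the new one, and $U(S,0)\le U(I',L')$ by (R2) and (R3). This proves the claim, so $J_U$ does not increase.

\emph{Step 2: discounted costs.}
For $\beta\in(0,1)$, let $V_\beta(x)$ be the infimum of expected total cost when gap $i$ has weight $\beta^{i-1}$ and the first gap starts in state $x$. Put $U_\beta(I,L)=\beta\E[V_\beta(I,L+\xi)]$. The value of a Markov decision problem with nonnegative costs satisfies the optimality equation \cite{Str66}, which here reads
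\[
V_\beta(x)=\inf_PJ_{U_\beta}(x,P).
\]
The function $V_\beta$ is regular. Property (R1) holds because an action can be taken at once. For (R2), start from $(I-d,L-d)$ and imitate any policy for $(I,L)$, omitting the first $d$ units that it dispatches. For (R3), start from $(0,L)$ and imitate any policy for $(0,L+1)$, omitting the first unit that it replenishes and the first unit that it dispatches. Both imitations are feasible, and they never have more stock, more load, or higher charges. It follows that $U_\beta$ is regular too.

\emph{Step 3: bounds uniform in $\beta$.}
Let $A=A_R+A_D$, $m_\beta=\inf_xV_\beta(x)$ and $u_\beta=V_\beta-m_\beta$. Buying and shipping every order on arrival shows that $(1-\beta)m_\beta\le A$. By (R2) and (R3), $m_\beta=\inf_SV_\beta(S,0)$. From a state with $L>I$, any $(S,0)$ can be reached for the charge $A$, so
\[
u_\beta(I,L)\le A\qquad\text{if }L>I .
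\]
From an arbitrary state, ship the load at the start of each gap as long as the stock covers it. A state with $L>I$ is reached after at most $I+1$ gaps, so
\[
0\le u_\beta(I,L)\le b(I):=A+(I+1)(A_D+hI/\lambda).
\]
The stock in the first gap is never below $(I-L)^+$. Hence $V_\beta(I,L)\ge h(I-L)^+/\lambda+\beta m_\beta$, and so $u_\beta(I,L)\ge h(I-L)^+/\lambda-A$. Choose $\bar S$ with $h\E[(\bar S-\xi)^+]/\lambda\ge2A$. For $S>\bar S$ we then have
\[
\E[u_\beta(S,\xi)]\ge A\ge\E[u_\beta(0,\xi)],
\]
so leaving no stock is at least as good as leaving $S$. Thus only simple plans with $S\le\bar S$ are needed.

\emph{Step 4: passage to the limit.}
By a diagonal argument, there is a sequence $\beta\uparrow1$ along which $(1-\beta)m_\beta\to g$ and $u_\beta\to u$ pointwise. By bounded convergence, $\tilde U_\beta:=U_\beta-\beta m_\beta\to U$ pointwise. We have
\[
(1-\beta)m_\beta+u_\beta(x)=\inf_PJ_{\tilde U_\beta}(x,P),
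\]
with the infimum over simple plans with $S\le\bar S$. From a fixed $x$ these plans reach only finitely many states, so $J_{\tilde U_\beta}(x,P)\to J_U(x,P)$ uniformly in $P$. The equation therefore passes to the limit. Regularity and the bounds of Step 3 also pass to the limit, so the limiting infimum equals the infimum over all plans.

For a fixed form and a fixed $S$, $J_U(x,P)$ is a continuous function of the times plus $\Delta\,\PP(X>T)+\Delta'\,\PP(X>T')$. Here $\Delta,\Delta'\ge0$ are the jumps of $K+U$ at the two steps, and $\Delta'=0$ for forms (i) and (ii). This function is lower semicontinuous on the compact set $0\le T\le T'\le\infty$. There are finitely many forms and values of $S$, so the minimum is attained, and some minimizer has a smallest timer.

\emph{Step 5: optimality.}
Under a policy that uses minimizing plans, summing Eq.~\eqref{eq:acoe} over $n$ gaps gives $\E[TC_n]\le ng+b(0)$. For an arbitrary policy with expected gap costs $a_i\ge0$, the Abelian inequality gives
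\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^na_i\ge\limsup_{\beta\uparrow1}\,(1-\beta)\sum_{i\ge1}\beta^{i-1}a_i\ge\limsup_{\beta\uparrow1}\,(1-\beta)m_\beta\ge g .
\]
Hence $AC^*=\lambda g$.

Finally, the replacement in Step 1 and the imitations in Step 2 preserve the event-driven property, and the policies of Step 3 are event-driven. So the proof applies to the event-driven problem, with $T,T'\in\{0,\infty\}$. An event-driven plan that pays $K$ and moves to $x'$ has $J_U=K+c(x')/\lambda+U(x')$, which involves $X$ only through $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
\begin{proof}
(a) At each state, use a minimizing simple plan with smallest timer, as in Lemma~\ref{lem:acoe}. If it replenishes at elapsed time $t$, the level $S$ enters $J_U$ only through
\[
hS\,\E[(X-t)^+]+\PP(X>t)\,U(S,0).
\]
We may take the smallest minimizer of this expression in $\{0,\dots,\bar S\}$, which depends only on $t$.

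The states $x=(I,L)$ and $x'=(I+1,L+1)$ have the same net inventory. They admit simple plans of the same forms, and a given plan leads to the same state from both once its timer expires. Therefore
\[
J_U(x',P)-J_U(x,P)=(h+\omega)\E[X\wedge T]+\PP(X\le T)\big(U(x')-U(x)\big),
\]
which is nondecreasing in the timer $T$ by (R2). If $T(x')>T(x)$, the plan chosen at $x$ would then be optimal at $x'$ as well. This contradicts the minimality of $T(x')$.

(b) Let $w(x)=c(x)/\lambda+U_0(x)$, and let $S$ minimize $w(S,0)$. By Lemma~\ref{lem:acoe}, at a state with net inventory $y$ an optimal event-driven policy chooses the least of
\[
w(y+L,L),\qquad A_D+w(y^+,y^-),\qquad A_R+A_D+w(S,0).
\]
These correspond to waiting, to form (i), and to form (ii), the last being available only for $y<0$. Form (iii) with $T=T'=0$ costs more than form (ii). By (R3), $w(0,L)$ increases to infinity with $L$. So there is an integer $s<0$ such that the third choice is available and at least as good as the second exactly when $y\le s$. The last two values depend only on $y$, while the first increases to infinity with $L$, by (R2). Hence acting is optimal exactly when $L$ is at least some threshold $q(y)$. The resulting policy has cost $AC_{ED}=\lambda g_0$.
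\end{proof}

\subsection{Proof of Theorem~\ref{thm:unit}}
\begin{proof}
The upper bound holds because the best SQP is a policy. For the lower bound, fix any policy and let $c_i$ be the least value of $c(t)$ in gap $i$. It is attained, since the gap contains finitely many actions. Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:total}
\lambda\,TC_n\ge\sum_{i=1}^n\Big[\lambda\int_{t_i}^{t_{i+1}}c(t)\,dt+(\gamma-c_i)^+\Big]-\lambda(A_R+A_D).
\end{equation}
For $z\in(0,\gamma)$, let $\sigma_z=\inf\{t\ge t_i:c(t)\le z\}$, which is a stopping time. We have $c(t)>z$ on $[t_i,\sigma_z)$, and $\sigma_z<t_{i+1}$ if and only if $c_i\le z$. Thus
\[
\int_{t_i}^{t_{i+1}}c(t)\,dt\ge\int_0^\gamma(\sigma_z\wedge t_{i+1}-t_i)\,dz,
\qquad
(\gamma-c_i)^+=\int_0^\gamma1_{\{\sigma_z<t_{i+1}\}}\,dz .
\]
By Tonelli's theorem and Eq.~\eqref{eq:kappa}, the $i$-th summand in Eq.~\eqref{eq:total} has expectation at least $\gamma\kappa_i$. Dividing by $n$ and letting $n\to\infty$ gives $AC\ge\kappa\gamma$.

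For the converse, let $A_R=0$ and $A_D=\omega/\lambda$. Since $1+q(q-1)/2\ge q$ for integers $q\ge1$, Eq.~\eqref{eq:C} gives $\lambda C(\bq)\ge\omega R$, with equality when $R=1$. So $\gamma=\omega$. Let $\sigma_i$ attain the infimum in Eq.~\eqref{eq:kappa} to within $1/i$. Hold no stock, and buy each load when it is shipped. For odd $i$, ship at time $\sigma_i$ if $\sigma_i<t_{i+1}$. For even $i$, ship the whole load at time $t_i$. An odd gap starts with exactly one waiting order and has expected cost at most $(\kappa_i+1/i)\omega/\lambda$. An even gap costs $\omega/\lambda$. Hence $AC\le\omega(1+\kappa)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:renewal}}
\begin{proof}
(a) The upper bound is immediate. For the lower bound, we show that every simple plan $P$ at a state $x=(I,L)$ satisfies
\begin{equation}\label{eq:sub}
J_{\kappa U_0}(x,P)\ge\kappa\big(g_0+u_0(x)\big).
\end{equation}
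Put $\Gamma=g_0+u_0(x)-U_0(x)$ and
\[
a(t)=\min\big\{K(t),\ K(t)+U_0(x(t))-U_0(x)\big\}.
\]
By (R1), $a$ is a nonnegative, nondecreasing, right-continuous step function. Since $0\le\kappa\le1$,
\begin{equation}\label{eq:terminal}
K(t)+\kappa\big(U_0(x(t))-U_0(x)\big)\ge a(t).
\end{equation}
We claim that also
\begin{equation}\label{eq:rate}
c(x(t))/\lambda\ge(\Gamma-a(t))^+ .
\end{equation}
Suppose first that $U_0(x(t))\le U_0(x)$. The event-driven plan that moves to $x(t)$ at once gives
\[
g_0+u_0(x)\le K(t)+c(x(t))/\lambda+U_0(x(t)),
\]
which yields \eqref{eq:rate}. Suppose instead that $U_0(x(t))>U_0(x)$. By (R2), the plan has replenished by time $t$, so $L>I$ and $K(t)\ge A_R+A_D$. The event-driven plan that buys the shortage and moves to $(0,0)$ gives
\[
g_0+u_0(x)\le K(t)+U_0(0,0)\le K(t)+U_0(x),
\]
by (R2) and (R3). Then $\Gamma\le K(t)=a(t)$, and \eqref{eq:rate} holds again.

For $z>0$, let $T_z=\inf\{t:a(t)>z\}$. Then $a(t)\le z$ exactly when $t<T_z$, and $a(X-)>z$ exactly when $X>T_z$. By \eqref{eq:terminal}, \eqref{eq:rate} and Eq.~\eqref{eq:kapparenewal},
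\begin{align*}
J_{\kappa U_0}(x,P)-\kappa U_0(x)
&\ge\E\Big[\lambda\int_0^X(\Gamma-a(t))^+dt+a(X-)\Big]\\
&\ge\int_0^{\Gamma^+}\big(\lambda\E[X\wedge T_z]+\PP(X>T_z)\big)\,dz\ \ge\ \kappa\Gamma .
\end{align*}
This is \eqref{eq:sub}.

Apply \eqref{eq:sub} along the optimal policy of Theorem~\ref{thm:structure}(a), and let $x_i$ be the state on the arrival of order $i$. Summing over $n$ gaps gives
\[
\E[TC_n]\ge\kappa ng_0-\kappa\E[u_0(x_{n+1})].
\]
The stock in $x_{n+1}$ is at most $\bar S$, so the last term is bounded. Hence $AC^*\ge\kappa\lambda g_0=\kappa\,AC_{ED}$.

(b) If $X$ is NBUE, then $\kappa=1$ by Lemma~\ref{lem:kappa}, and the assertion follows from part (a) and Theorem~\ref{thm:structure}(b).

If $X$ is not NBUE, choose a finite $T$ with $\eta:=\lambda\E[X\wedge T]+\PP(X>T)<1$. Let $d$ be the smallest possible order size, and let $\pi=\PP(\xi=d)>0$. Take $A_R=0$ and $A_D=\omega d/\lambda$. In each gap, an event-driven policy either dispatches or keeps at least $d$ units waiting throughout. So every gap has expected cost at least $A_D$, and $AC_{ED}\ge\lambda A_D$.

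Now use the HP2 with load limit $d+1$ and time limit $T$, buying each load when it is shipped. It regenerates whenever an order finds no waiting load, and a cycle contains one or two gaps. With probability $\pi$ the first gap of a cycle starts with load $d$, and it then has expected cost $\eta A_D$. Every other gap costs $A_D$. By the renewal reward theorem,
\[
AC\le\lambda A_D\Big(1-\frac{\pi(1-\eta)}2\Big)<AC_{ED}.
\]

(c) Part (a) and Lemma~\ref{lem:kappa}(b) give $AC_{ED}/AC^*\le1+v^2$. For the reverse inequality, take unit orders, $\lambda=\omega=A_D=1$ and $A_R=0$. As in part (b), $AC_{ED}\ge1$. For $\varepsilon\in(0,1)$, let $\delta=1-\varepsilon$ and $p=\delta^2/(v^2+\delta^2)$, and let
\[
X=\begin{cases}\varepsilon&\text{with probability }1-p,\\ 1+\delta(1-p)/p&\text{with probability }p.\end{cases}
\]
This law has mean $1$ and variance $v^2$. Buy and ship the whole load whenever $\varepsilon$ time units have passed since the last order without a new one. In each gap this policy dispatches with probability $p$, and a load of mean at most $1/p$ waits for $\varepsilon$ time units. Hence $AC^*\le p+\varepsilon/p$, which tends to $1/(1+v^2)$ as $\varepsilon\downarrow0$.
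\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}
\begin{proof}
The quantities $\bar R$, $\bar q$, $AIR$ and $AOD$ of a fixed policy do not involve the cost parameters, so we are free to choose them. For $\rho\in(0,1)$, take
\[
\omega=1,\qquad h=\frac{1-\rho}\rho,\qquad 2\lambda A_R=(1-\rho)\bar R^2,\qquad 2\lambda A_D=\rho\,\bar q^{\,2}.
\]
For any schedule, put $r=\rho q_0-(1-\rho)Q$, so that $r+q_1+\dots+q_m=\rho R$. Expanding the squares and then using the Cauchy--Schwarz inequality gives
\[
h\Big(Q^2+\sum_{j=1}^mq_j^2\Big)+\sum_{j=0}^mq_j^2
=(1-\rho)R^2+\frac1\rho\Big(r^2+\sum_{j=1}^mq_j^2\Big)
\ge(1-\rho)R^2+\frac{\rho R^2}{m+1}.
\]
By Eq.~\eqref{eq:C},
\begin{align*}
2\lambda C(\bq)&\ge(1-\rho)(\bar R^2+R^2)+\rho\Big((m+1)\bar q^{\,2}+\frac{R^2}{m+1}\Big)-R\\
&\ge R\big(2(1-\rho)\bar R+2\rho\bar q-1\big).
\end{align*}
Hence $2\gamma\ge2(1-\rho)\bar R+2\rho\bar q-1$. The given policy has
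\[
2AC=(1-\rho)\bar R+\rho\bar q+2h\,AIR+2\lambda\,AOD,
\]
and $AC\ge\gamma$ by Theorem~\ref{thm:unit}. With $a=\bar R-\bar q$ and $b=2\,AIR$, these relations give
\[
2\lambda\,AOD\ge\bar q-1+(1-\rho)(a-b/\rho).
\]
If $0<b<a$, take $\rho=\sqrt{b/a}$. If $b=0$, let $\rho\downarrow0$. If $b\ge a$, let $\rho\uparrow1$. In each case we obtain Eq.~\eqref{eq:frontier}.

For an SQP with $q_0\ge q_1=\dots=q_m=q$, we have $\bar R=R$ and $\bar q=R/(m+1)$, and Eq.~\eqref{eq:C} gives
\[
2\,AIR=\frac{m(m+1)q^2}{R},\qquad 2\lambda\,AOD+1=\frac{q_0^2+mq^2}{R}.
\]
Then $\sqrt a-\sqrt b=(q_0-q)\sqrt{m/((m+1)R)}\ge0$. Equality in Eq.~\eqref{eq:frontier} follows from the identity $R^2+m(q_0-q)^2=(m+1)(q_0^2+mq^2)$.
\end{proof}

\end{document}
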